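# When choice probabilities can tell feedback from feedforward read-out: a sharp information threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Haefner (2015) derived how choice probabilities (CPs) depend on choice bias under a linear read-out, and proposed this dependence as a test of the feedforward framework. Here, we determine what such a test can establish when the feedforward read-out may be any nonlinear, stochastic function of the population. We assume Gaussian responses with linear tuning and fixed covariance. Let $J$, $J_i<J$ and $J_{\rm beh}$ be the Fisher information in the population, the recorded neuron and the decision variable.

For a non-extremal linear threshold model whose choice is added back to the neuron, we prove a dichotomy. If $2J_{\rm beh}\le J+J_i$, sufficiently weak feedback is invisible: a feedforward read-out reproduces the psychometric function and the CP at every stimulus exactly. If $2J_{\rm beh}>J+J_i$, no nonzero feedback can be reproduced. In that case, given a positive lapse rate, weak feedback of strength $b$ moves the CP curve a distance $|b|^{\gamma+o(1)}$ from the feedforward set, where $\gamma=2J_{\rm beh}/(2J_{\rm beh}-J-J_i)$.

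For choice-triggered averages and a cumulative Gaussian psychometric function, the strength of additive feedback is identifiable under an unknown read-out if and only if $J_{\rm beh}>J/2$.

## 1 Introduction

Responses of sensory neurons covary with perceptual choices even when the stimulus is fixed (Britten et al., 1996). Whether this reflects the read-out of those neurons or feedback from the decision is a central question in interpreting such data (Nienborg and Cumming, 2009; reviewed in Macke and Nienborg, 2019).

For linear read-outs, CPs are a known function of the weights and noise correlations (Haefner et al., 2013), and they are related to decoding efficiency (Pitkow et al., 2015). Haefner (2015) showed that they move away from $1/2$ as choices become unbalanced, and suggested using this to test the feedforward framework. Chicharro et al. (2017, 2021) obtained the exact dependence, solved several feedback architectures, and noted that their threshold model covers both feedforward and feedback processing.

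These studies compare particular models. A departure from the linear prediction, however, may only mean that the read-out is nonlinear. Here, we compare feedback with all feedforward read-outs at once, and find that their separability is decided by the fraction of sensory information that reaches behavior.

## 2 Results

### Model

Before any feedback, the population response to a stimulus $s\in\mathbb R$ is $\mathbf x\sim\mathcal N(\mathbf f+s\mathbf f',\mathbf C)$, with $\mathbf C$ invertible. The information in the population and in the recorded neuron $i$ is
$$J=\mathbf f'^\top\mathbf C^{-1}\mathbf f',\qquad J_i=f_i'^2/C_{ii}.$$
We assume $J_i<J$.

A *read-out* is any measurable function $g(\mathbf x)\in[0,1]$, giving the probability of the choice $D=1$ rather than $D=0$. The recorded response is
$$r_i=x_i+b\sqrt{C_{ii}}\,D,\tag{1}$$
and the model is *feedforward* if $b=0$.

With primes on responses and choices denoting an independent trial at the same stimulus,
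$${\rm CP}(s)=P(r_i>r_i'\mid D=1,D'=0),$$
where ties count one half. The choice-triggered average (CTA), $\Delta(s)$, is the mean of $r_i$ given $D=1$ minus its mean given $D=0$, in units of $\sqrt{C_{ii}}$.

Except in Theorem 4, the psychometric function is
$$p(s)=\varepsilon+(1-2\varepsilon)\,\Phi\big(\sqrt{J_{\rm beh}}\,s\big),\qquad 0<J_{\rm beh}\le J,\quad 0\le\varepsilon<\tfrac12,\tag{2}$$
with lapse rate $\varepsilon$. Varying $s$ therefore varies the choice bias. We choose stimulus units in which $J=1$ and write
$$\kappa=\sqrt{J_{\rm beh}},\qquad\alpha=f_i'/\sqrt{C_{ii}},\qquad\beta=\sqrt{1-\alpha^2},\qquad L=1+\alpha^2=J+J_i.$$

In the *threshold model*, a decision variable $\mathbf w^\top\mathbf x+\xi$ is compared with a criterion. Here $\xi$ is independent Gaussian noise, possibly zero. On a fraction $2\varepsilon$ of trials the choice is instead a fair coin. The decision variable has information $J_{\rm beh}$, and its correlation $\rho$ with $x_i$ lies between
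$$\rho_\pm=\alpha\kappa\pm\beta\sqrt{1-\kappa^2}.$$
We call the model *non-extremal* if $\rho_-<\rho<\rho_+$. This holds whenever $\xi$ has positive variance.

### The threshold

At a single stimulus, nonlinear read-outs produce no CP that linear ones cannot.

**Proposition 1.** *Let $\varepsilon=0$. At each $s$, the CP of any feedforward read-out satisfying (2) lies between the CPs of the feedforward threshold models with correlations $\rho_-$ and $\rho_+$.*

A single CP thus exposes only feedback that pushes it out of this range. Our main result says when the whole curve can do more.

**Theorem 2.** *Consider a non-extremal threshold model with $\varepsilon=0$ and feedback (1).*

*(a) If $2J_{\rm beh}\le J+J_i$, there is $b_0>0$ with the following property. For every $|b|\le b_0$, some feedforward read-out of the same population has the same $p(s)$ and the same ${\rm CP}(s)$ for all $s$.*

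*(b) If $2J_{\rm beh}>J+J_i$ and $b\ne0$, no feedforward read-out of that population has the same $p$ and CP on any open interval of stimuli.*

The origin of the threshold is visible in
$$A(s):=p(1-p)\big({\rm CP}-\tfrac12\big)=\tfrac12E\big[D(1-D')\,{\rm sgn}(r_i-r_i')\big].$$
Without feedback, the term containing $DD'$ vanishes by symmetry. What remains involves the population on one trial and a single neuron on the other, with total information $J+J_i$. With feedback, both decisions enter, with total information $2J_{\rm beh}$.

These amounts limit how quickly $A$ can vary with $s$. Define
$$T_\omega[F]=E[F(s)\cos\omega s],\qquad s\sim\mathcal N(0,\omega^2).$$
Every feedforward read-out obeys (Methods)
$$|T_\omega[A]|\le\tfrac12e^{-\omega^2/(2L)}\qquad\text{for all }\omega>0.\tag{3}$$
Above the threshold, feedback violates (3).

**Example.** The hidden feedback need not be small. For an untuned neuron ($J_i=0$), pure feedback ($\rho=\varepsilon=0$) gives the flat curve ${\rm CP}\equiv\Phi(b/\sqrt2)$. If $J_{\rm beh}\le J/2$, every flat curve with a value in $[0.25,0.75]$ is also produced by a feedforward read-out. If $J_{\rm beh}>J/2$, the only flat feedforward curve is ${\rm CP}\equiv0.5$.

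### The size of the violation

Let ${\rm gap}(b)$ be the infimum of $\sup_s|{\rm CP}(s)-{\rm CP}_g(s)|$ over all feedforward read-outs $g$ with the same psychometric function.

**Theorem 3.** *Consider a non-extremal threshold model with $\varepsilon>0$, feedback (1) and $2J_{\rm beh}>J+J_i$. As $b\to0$,*
$${\rm gap}(b)=|b|^{\gamma+o(1)},\qquad\gamma=\frac{2J_{\rm beh}}{2J_{\rm beh}-J-J_i}.$$
*For each $\gamma'>\gamma$ and small $b$, a test of (3) with $O(|b|^{-2\gamma'})$ trials separates this model from all feedforward read-outs, at any fixed error probability.*

The exponent exceeds 2 and diverges at the threshold.

### General circuits and simultaneous recordings

Below the threshold, lapses allow us to drop the assumptions on the decision mechanism and the form of the feedback. Let $\mathbf Z$ be a vector of linear projections of $\mathbf x$, possibly with added independent Gaussian noise, carrying information $J_Z>0$. An arbitrary circuit computes, from $\mathbf Z$ and internal noise, a choice $D$ and signals $\psi_i\in[-1,1]$. These may represent choice, confidence or belief. We record
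$$r_i=x_i+b\sqrt{C_{ii}}\,\psi_i,\qquad i\in R.$$

**Theorem 4.** *Suppose that $(x_i)_{i\in R}$ has information less than $J$, that $\varepsilon\le P(D=1\mid\mathbf Z)\le1-\varepsilon$ for some $\varepsilon>0$, and that $2J_Z<J+J_i$ for all $i\in R$. For sufficiently small $|b|$, a single feedforward read-out reproduces the psychometric function and the CPs of all neurons in $R$ at all stimuli.*

### Recovering feedback when the read-out is unknown

For CTAs the threshold is $J/2$. Above it, the feedback can be measured whatever the true read-out is.

**Theorem 5.** *Assume (1) and (2).*

*(a) If $J_{\rm beh}>J/2$, then for every read-out*
$$b=\lim_{\omega\to\infty}\frac{T_\omega[p(1-p)\Delta]}{T_\omega[p(1-p)]}.\tag{4}$$
*If $\Delta$ is known to a small uniform error $\delta$, the ratio at $\omega^2=2\log(1/\delta)$ differs from $b$ by at most*
$$C\,\delta^{\,1-J/(2J_{\rm beh})}\log^{3/2}(1/\delta),$$
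*where $C$ depends only on $\kappa$ and $\varepsilon$.*

*(b) If $J_{\rm beh}\le J/2$, there is a read-out whose curves $p$ and $\Delta$, for every $|b|\le\beta\sqrt{2/\pi}$, are also those of a feedforward read-out.*

### Other rank statistics

The CP is one summary of the *rank data*: the choices, and the ranks of $r_i$ among trials with the same stimulus. These data are unaffected by unknown increasing transformations of the response in each condition. Our last result limits every analysis based on them. Let
$$\eta=\frac{(\kappa-\rho\alpha)^2}{\beta^2(1-\rho^2)}\le1.$$
This is the fraction of the information missing from neuron $i$ that the decision variable supplies. Define
$$\Gamma=\min_{j\in\mathbb N:\ (j+1)\eta>1}\ \frac{j(j+1)\eta}{(j+1)\eta-1}.$$

**Theorem 6.** *Consider a threshold model with feedback (1), $\varepsilon>0$, $|\rho|<1$ and $\eta>0$. Let $0<\Gamma'<\Gamma$. For small $b$ there is a feedforward read-out whose rank data, on $N$ trials at any stimuli, are within total variation distance $C\sqrt N|b|^{\Gamma'}$ of those of the model. Moreover, $\Gamma\ge4/\eta-3$.*

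For example, at $\eta=1/4$ any rank-based test needs at least $|b|^{-26+o(1)}$ trials as $b\to0$.

## 3 Discussion

We have determined when the bias dependence of CPs tests the feedforward framework itself, rather than the linearity of the read-out. There are three consequences.

First, a flat CP curve is not by itself evidence of feedback in an inefficient observer. Second, for an efficient observer, (3) gives a test and (4) an estimate, and neither requires a model of the read-out. Third, estimates of population information (e.g. Kafashan et al., 2021) bear directly on causal interpretation. The relevant $J$ includes all sensory neurons available to the read-out, recorded or not.

Our results assume Gaussian noise, linear tuning and fixed covariance, an idealization best suited to fine discrimination. A violation of (3) may also signal a failure of these assumptions. The mimicking read-outs are stochastic and need not be monotone. The feedback they hide must be sufficiently weak, and we give explicit ranges only in the Example and Theorem 5(b). Theorem 6 is a lower bound only.

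Finally, the negative results concern choice-related statistics computed within stimulus conditions. They leave room for evidence from response timing, from interventions, and from the distortion of tuning curves by choice signals (Zaidel et al., 2017).

## References

Britten, K.H., Newsome, W.T., Shadlen, M.N., Celebrini, S., and Movshon, J.A. (1996). A relationship between behavioral choice and the visual responses of neurons in macaque MT. *Vis. Neurosci.* 13, 87–100.

Chicharro, D., Panzeri, S., and Haefner, R.M. (2017). Decision-related signals in the presence of nonzero signal stimuli, internal bias, and feedback. bioRxiv 118398.

Chicharro, D., Panzeri, S., and Haefner, R.M. (2021). Stimulus-dependent relationships between behavioral choice and sensory neural responses. *eLife* 10, e54858.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

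Haefner, R.M. (2015). A note on choice and detect probabilities in the presence of choice bias. arXiv:1501.03173.

Haefner, R.M., Gerwinn, S., Macke, J.H., and Bethge, M. (2013). Inferring decoding strategies from choice probabilities in the presence of correlated variability. *Nat. Neurosci.* 16, 235–242.

Kafashan, M., et al. (2021). Scaling of sensory information in large neural populations shows signatures of information-limiting correlations. *Nat. Commun.* 12, 473.

Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Am. Stat. Assoc.* 120, 135–146.

Macke, J.H., and Nienborg, H. (2019). Choice (-history) correlations in sensory cortex: cause or consequence? *Curr. Opin. Neurobiol.* 58, 148–154.

Nienborg, H., and Cumming, B.G. (2009). Decision-related activity in sensory neurons reflects more than a neuron's causal effect. *Nature* 459, 89–92.

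Pitkow, X., Liu, S., Angelaki, D.E., DeAngelis, G.C., and Pouget, A. (2015). How can single sensory neurons predict behavior? *Neuron* 87, 411–423.

Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Commun. Statist. Theory Methods* 18, 4335–4358.

Zaidel, A., DeAngelis, G.C., and Angelaki, D.E. (2017). Decoupled choice-driven and stimulus-related activity in parietal neurons may be misrepresented by choice probabilities. *Nat. Commun.* 8, 715.

## 4 Methods

We borrow three ideas from statistics: the smoothness of unbiasedly estimable functions of a normal mean (Stefanski, 1989), frequency cut-offs in deconvolution (e.g. Fan, 1991), and the splitting of a Gaussian observation into independent copies (e.g. Leiner et al., 2025).

Throughout, $\phi$ is the standard normal density, $\mathsf N$ is an independent standard normal variable, and $\|\cdot\|$ is the supremum norm. Constants $C$ may depend on the fixed model parameters, but not on $b$, $s$ or the frequencies $\omega,\Omega$.

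### 4.1 Preliminaries

Put $t=\mathbf f'^\top\mathbf C^{-1}(\mathbf x-\mathbf f)\sim\mathcal N(s,1)$. The standardized response of neuron $i$ is
$$x=(x_i-f_i)/\sqrt{C_{ii}}=\alpha t+\beta y,$$
where $y$ is standard normal and independent of $t$. Since $t$ is sufficient, we may replace a read-out by its conditional expectation $g(t,y)$.

Write $S_Ik(s)=E\,k(s+\mathsf N/\sqrt I)$. For bounded $k$, this function is real analytic and determines $k$ almost everywhere. Since variances add under convolution,
$$I<L\ \Longrightarrow\ S_Ik=S_LK\ \text{ for some } K \text{ with }\|K\|+\|K'\|\le C\|k\|.\tag{5}$$

We repeatedly use the following form of *sufficiency*. Consider a Gaussian vector with mean affine in $s$, fixed covariance and information $I$. Its efficient linear estimator $U\sim\mathcal N(s,1/I)$ is independent of every linear function of the vector whose mean does not depend on $s$. If $Y$ is a bounded function of the vector and of independent noise, then $EY=S_Ik(s)$ with $k(U)=E[Y\mid U]$.

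**Lemma 7.** *For bounded $k$,*
$$|T_\omega[S_Ik]|\le e^{1/(2I^2)}\|k\|\,e^{-\omega^2/(2I)}.$$
*Suppose also that $k$ is even and $C^3$ on $[0,\infty)$, with $M=\sum_{l\le3}\int_0^\infty|k^{(l)}|<\infty$. Then for $\omega\ge1$,*
$$T_\omega[S_Ik]=-c_\omega\,\omega^{-3}e^{-\omega^2/(2I)}\big[k'(0+)+O(M/\omega)\big],$$
*where $c_\omega$ lies between positive constants depending only on $I$.*

*Proof.* Let $s\sim\mathcal N(0,\omega^2)$ and $U=s+\mathsf N/\sqrt I$. Given $U$, the variable $s$ is normal with mean $\theta U$ and variance $1/(I+\omega^{-2})$, where $\theta=I/(I+\omega^{-2})$. Hence
$$T_\omega[S_Ik]=\exp\Big[-\frac{\omega^2}{2(I+\omega^{-2})}\Big]E[k(U)\cos\theta\omega U].$$
The prefactor is $e^{-\omega^2/(2I)}$ times a number in $[1,e^{1/(2I^2)}]$. This proves the first claim.

For the second, put $F(u)=k(u)e^{-u^2/(2\,{\rm Var}\,U)}$ and $\Omega=\theta\omega$. Three integrations by parts give
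$$\int_0^\infty F(u)\cos\Omega u\,du=-\frac{k'(0+)}{\Omega^2}+\frac1{\Omega^3}\int_0^\infty F'''(u)\sin\Omega u\,du.$$
The last integral is $O(M)$, and the normalizing constant of the density of $U$ is of order $1/\omega$. ∎

**Lemma 8.** *Let $I,\Lambda>0$, $\|k\|\le1$ and $\Omega\ge1$. There is a smooth $K$ with*
$$\|K^{(l)}\|\le C_l\,\Omega^{l+2}e^{\frac12\Omega^2(1/\Lambda-1/I)_+},\qquad\|S_Ik-S_\Lambda K\|\le C\Omega^2e^{-\Omega^2/(2I)}.$$

*Proof.* Take a smooth even cut-off $\chi$ that equals 1 for $|\omega|\le\Omega$, vanishes for $|\omega|\ge\Omega+1/\Omega$, and has $|\chi'|\le C\Omega$. Obtain $K$ from $k$ by the Fourier multiplier $\chi(\omega)e^{\omega^2(1/\Lambda-1/I)/2}$. The error has multiplier $(1-\chi)e^{-\omega^2/(2I)}$. Both estimates follow because the kernel of a multiplier $\mu$ has $L^1$ norm at most $C(\|\mu\|_{L^2}+\|\mu'\|_{L^2})$. ∎

### 4.2 Feedforward read-outs

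For $b=0$, symmetry gives $E[DD'{\rm sgn}(x-x')]=E\,{\rm sgn}(x-x')=0$. Therefore
$$A=\tfrac12E\big[(D-\tfrac12)\,{\rm sgn}(x-x')\big]=E\big[g(t,y)\big(\Phi(x-\alpha s)-\tfrac12\big)\big]=:A_g.\tag{6}$$
The vector $(t,y,x')$ has information $L$. By sufficiency, $A_g=S_Lk$ with $\|k\|\le1/4$. Lemma 7 and $L\ge1$ now give (3).

*Proof of Proposition 1.* The function $\bar g(t)=E[g\mid t]$ satisfies $S_1\bar g=p$, so $p$ determines it. For fixed $t$, the weight $\Phi(\alpha(t-s)+\beta y)$ in (6) increases with $y$. By the Neyman–Pearson lemma, $A_g(s)$ is largest when $g(t,\cdot)$ is the indicator of an upper half-line of probability $\bar g(t)$. It is smallest for a lower half-line. These two read-outs are $\mathbf 1\{\kappa t\pm\sqrt{1-\kappa^2}\,y>0\}$, with correlations $\rho_\pm$. ∎

The next lemma changes the CP curve without changing behavior. Put
$$c=\alpha\beta/L,\qquad u=t+cy,$$
and extend $A_g$ linearly to all bounded $g$ by the last expectation in (6).

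**Lemma 9.** *Let $G(t,y)$ be locally Lipschitz in $y$ and vanish as $|y|\to\infty$. Suppose $\tilde g=-\partial_yG/\phi(y)$ is bounded. Then $E[\tilde g\mid t]=0$ and $A_{\tilde g}=S_LK$, where*
$$K(u)=\frac{\beta}{\sqrt{2\pi L}}\int G(u-cy,y)\,e^{-\beta^2y^2/(2L)}\,dy.\tag{7}$$
*Every bounded $K$ with bounded derivative arises in this way, with $\|\tilde g\|\le C(\|K\|+\|K'\|)$.*

*Proof.* We have $\int\tilde g\,\phi(y)\,dy=0$. Integration by parts in $y$ gives
$$A_{\tilde g}(s)=\beta\iint G(t,y)\,\phi(t-s)\,\phi(\alpha(t-s)+\beta y)\,dt\,dy.$$
Equation (7) follows from
$$(t-s)^2+(\alpha(t-s)+\beta y)^2=L(u-s)^2+\beta^2y^2/L.$$
For the last claim, fix a smooth probability density $\varpi$ supported in $[-1,1]$ and take $G=\beta^{-1}\sqrt{2\pi L}\,K(u)\,e^{\beta^2y^2/(2L)}\varpi(y)$. ∎

### 4.3 The threshold model and Theorem 2(b)

Let $\varepsilon=0$. We can write $D=\mathbf 1\{\kappa s+d>0\}$, where $d$ is standard normal and has correlation $\rho$ with $x$. Put
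$$\Sigma=\frac{d+d'}{\sqrt2},\qquad W=\frac{d-d'}{\sqrt2},\qquad V=\frac{x-x'}{\sqrt2}.$$
These variables are standard normal, $\Sigma$ is independent of $(W,V)$, and ${\rm corr}(W,V)=\rho$. Up to a null set, $\{D=1,D'=0\}=\{W>|\sqrt2\kappa s+\Sigma|\}$. On this event, $r_i>r_i'$ means $V>-b/\sqrt2$.

With $a=\rho/\sqrt{1-\rho^2}$ and $\tilde b=b/\sqrt{2(1-\rho^2)}$, we obtain
$$A_{\rho,b}(s)=E\,h_{\rho,b}(\sqrt2\kappa s+\mathsf N),\qquad h_{\rho,b}(z)=\int_{|z|}^\infty\phi(w)\big[\Phi(aw+\tilde b)-\tfrac12\big]dw.\tag{8}$$
The contribution of feedback is therefore
$$B:=A_{\rho,b}-A_{\rho,0}=S_{2\kappa^2}k_b,\qquad k_b(u)=(h_{\rho,b}-h_{\rho,0})(\sqrt2\kappa u).$$
The even function $k_b$ has a kink at the origin:
$$k_b'(0+)=-\sqrt2\kappa\,\phi(0)\big[\Phi(\tilde b)-\tfrac12\big].$$
It also satisfies $\|k_b\|+M\le C|b|$. By Lemma 7, for large $\omega$,
$$|T_\omega[B]|\ge c_*|b|\,\omega^{-3}e^{-\omega^2/(4\kappa^2)}\tag{9}$$
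with $c_*>0$. This holds for each fixed $b\ne0$, and uniformly for $|b|\le1$.

Suppose a feedforward $g$ matches $p$ and CP on an interval. By analyticity, $A_g=A_{\rho,b}$ everywhere. Applying (3) to $A_g$ and $A_{\rho,0}$ gives $|T_\omega[B]|\le e^{-\omega^2/(2L)}$. This contradicts (9) when $2\kappa^2>L$. ∎

### 4.4 Theorem 2(a)

We add a perturbation from Lemma 9 to a threshold read-out. The difficulty is to keep the sum in $[0,1]$ where the choice is almost certain. Replacing $x$ by $-x$ if necessary, we assume $\rho\ge0$.

**The base read-out.** Take $\rho_1$ close to $\rho$, and define
$$\lambda=\frac{\rho_1-\alpha\kappa}{\beta},\qquad\sigma=\sqrt{1-\kappa^2-\lambda^2},\qquad\ell=\frac{\kappa t+\lambda y}{\sigma}.$$
Non-extremality ensures $\sigma>0$. The read-out $\Phi(\ell)$ has psychometric function $\Phi(\kappa s)$ and $A=A_{\rho_1,0}$.

Complete the square in the positive definite form
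$$Q:=\ell^2+y^2+\beta^2y^2/L=mu^2+v^2,$$
so that $(u,v)$ are linear coordinates on the $(t,y)$ plane. Under the auxiliary density proportional to $e^{-Q/2}$, the variables $\ell$ and $y$ are independent, with variances $1$ and $L/2$. Also $u=(\sigma/\kappa)\ell+(c-\lambda/\kappa)y$. Computing covariances under this density gives
$$\frac1m={\rm Var}\,u=\frac{2-\rho_1^2}{2\kappa^2}-\frac1L>0,\tag{10}$$
$${\rm Cov}(\ell,u)=\frac\sigma\kappa,\qquad{\rm Cov}\Big(y+\frac{\lambda\ell}\sigma,u\Big)=\frac{\beta\rho_1}{2\kappa}.$$
We write $m=m(\rho_1)$. Since $u$ and $v$ are independent under this density,
$$\ell=c_1u+c_2v,\qquad y+\lambda\ell/\sigma=c_3\rho_1u+c_4v,\qquad c_1,c_3>0.$$

For a function $k$, take
$$G=c_0\,\phi(y)\phi(\ell)\,e^{-v^2/2}k(u).$$
With a suitable constant $c_0>0$, equation (7) gives $K(u)=e^{-mu^2/2}k(u)$. Differentiating $G$ gives
$$\tilde g=c_0\,\phi(\ell)e^{-v^2/2}\big[(c_3\rho_1u+c_5v)\,k(u)-c\,k'(u)\big].\tag{11}$$
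All these constants depend continuously on $\rho_1$. We will compare (11) with the standard bound
$$\min\{\Phi(\ell),1-\Phi(\ell)\}\ge\phi(\ell)/(1+|\ell|).\tag{12}$$

**The target.** The hypothesis of (a) says that $\nu:=1-2\kappa^2/L\ge0$. Hence
$$E\,h(\sqrt2\kappa s+\mathsf N)=S_LK(s),\qquad K(u)=E\,h(\sqrt2\kappa u+\sqrt\nu\,\mathsf N).$$
If $h(z)=e^{-z^2/(2(1-\varrho^2))}H(z)$, completing the square gives
$$K(u)=e^{-m(\varrho)u^2/2}\,c_6\,E\,H(c_7u+c_8\mathsf N).\tag{13}$$
Here $m(\varrho)=2\kappa^2/(1-\varrho^2+\nu)$ agrees with (10). The constants $c_6,c_7>0$ and $c_8\ge0$ are continuous in $\varrho$. When $\nu=0$, derivatives below are understood almost everywhere.

**Case $\rho=0$.** Take $\rho_1=0$. By (8), we must add the function corresponding to
$$h(z)=[\Phi(\tilde b)-\tfrac12]\,\Phi(-|z|).$$
With $\varrho=0$, $H$ is a multiple of the Mills ratio at $|z|$, so $|H|+|H'|\le C|b|/(1+|z|)$. By (13), $|k|+|k'|\le C|b|/(1+|u|)$. Equation (11) then gives
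$$|\tilde g|\le C|b|\,\phi(\ell)\frac{(1+|v|)e^{-v^2/2}}{1+|u|}\le C|b|\frac{\phi(\ell)}{1+|\ell|}.$$
For small $b$, (12) shows that $\Phi(\ell)+\tilde g$ is a read-out. By Lemma 9 it has the required $p$ and $A$.

**Case $\rho>0$.** Here we start from a slightly larger correlation, so that the correction has a favorable sign in the tails. Let $\delta=|b|^{1/2}$ and define $\rho_1$ by $\rho_1/\sqrt{1-\rho_1^2}=a+\delta$. For $\tau\in[0,1]$ put $a_\tau=a+(1-\tau)\delta$ and $b_\tau=\tau\tilde b$. Then
$$h_{\rho,b}-h_{\rho_1,0}=-\int_0^1h_\tau\,d\tau,\qquad h_\tau(z)=\int_{|z|}^\infty(\delta w-\tilde b)F(w)\,dw,$$
where $F(w)=\phi(w)\phi(a_\tau w+b_\tau)$.

Let $P=1+a_\tau^2$. Since $F'=-(Pw+a_\tau b_\tau)F$,
$$h_\tau(z)=F(|z|)\left[\frac\delta P-\Big(\tilde b+\frac{\delta a_\tau b_\tau}P\Big)\frac{\int_{|z|}^\infty F}{F(|z|)}\right].$$
The last fraction is a shifted and rescaled Mills ratio. It and its derivative are bounded, uniformly in $\tau$ and small $b$. As $\tilde b=O(\delta^2)$, it follows that
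$$h_\tau(z)=\delta\,e^{-Pz^2/2+\psi(z)},\qquad|\psi(0)|+\|\psi'\|\le C.$$

The Gaussian average in (13) preserves these bounds on the logarithm. Writing $P=1/(1-\varrho_\tau^2)$, we also have $|m(\varrho_\tau)-m(\rho_1)|\le C\delta$. Thus $-h_\tau$ corresponds to $K=e^{-mu^2/2}k$ with
$$k<0,\qquad|k|\le C\delta\,e^{C\delta u^2+C|u|},\qquad|k'|\le C(1+\delta|u|)\,|k|.\tag{14}$$
Let $\tilde g_\tau$ be the resulting function (11). Fix a large constant $R_0$, and then take $\delta$ small. There are two regions.

*Where $|u|\ge R_0(1+|v|)$.* The bracket in (11) equals $k\cdot(c_3\rho_1u+c_5v-ck'/k)$. By (14) and $\rho_1\ge\rho>0$, the second factor has the sign of $u$. The variable $\ell$ also has the sign of $u$, and $|\ell|\ge c_1|u|/2$. Hence $\tilde g_\tau$ has the sign opposite to $\ell$, and
$$|\tilde g_\tau|\le C\delta(1+|u|)\,e^{C\delta u^2+C|u|-c_1^2u^2/8}\le C\delta\le\tfrac12.$$
So $\Phi(\ell)+\tilde g_\tau\in[0,1]$.

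*Where $|u|<R_0(1+|v|)$.* Here
$$\frac{(1+|\ell|)\,|\tilde g_\tau|}{\phi(\ell)}\le C\delta(1+|v|)^2e^{C\delta v^2+C|v|-v^2/2}\le C\delta,$$
and (12) gives the same conclusion.

By (14), $G$ vanishes as $|y|\to\infty$, so Lemma 9 applies. The average
$$g=\Phi(\ell)+\int_0^1\tilde g_\tau\,d\tau$$
is therefore a read-out with psychometric function $\Phi(\kappa s)$ and $A_g=A_{\rho,b}$. ∎

### 4.5 Theorem 3

Let $g_0\in[\varepsilon,1-\varepsilon]$ be the read-out of the model, and let $D_0$ be the choice before lapses. Put $Y=\frac12[{\rm sgn}(x-x'+b)-{\rm sgn}(x-x')]$. Averaging over lapses gives
$$A=A_{g_0}+(1-2\varepsilon)^2B+B_1,\qquad B_1=E\big[\{\varepsilon^2+\varepsilon(1-2\varepsilon)(D_0+1-D_0')\}\,Y\big].$$

Each term of $B_1$ involves $x-x'$ and at most one decision variable. Such a pair has information $I=\kappa^2/(1-\rho^2/2)$, and $I<L$ by (10). Moreover, $|Y|\le\mathbf 1\{|x-x'|\le|b|\}$, and $x-x'$ is independent of the sufficient statistic. Sufficiency and (5) yield $B_1=S_LK_1$ with $\|K_1\|+\|K_1'\|\le C|b|$.

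*Lower bound.* Let $\gamma'>\gamma$ and choose $\omega$ by $e^{-\omega^2/(2L)}=|b|^{\gamma'}$. Since $L/(2\kappa^2)=1-1/\gamma$, the right side of (9) is $|b|^{\gamma'+1-\gamma'/\gamma+o(1)}$. The terms $A_{g_0}$ and $B_1$ contribute $O(|b|^{\gamma'})$ to $T_\omega[A]$. Thus $|T_\omega[A]|\ge2|b|^{\gamma'}$ for small $b$.

Every feedforward read-out has $|T_\omega[A_g]|\le\frac12|b|^{\gamma'}$ by (3). Hence ${\rm gap}(b)\ge|b|^{\gamma'}$.

*The test.* Draw stimuli independently from $\mathcal N(0,\omega^2)$ and run two trials at each. Average
$$\tfrac12D(1-D')\,{\rm sgn}(r_i-r_i')\cos\omega s.$$
This is a bounded, unbiased estimate of $T_\omega[A]$. Reject the feedforward hypothesis if its absolute value exceeds $|b|^{\gamma'}$. By Chebyshev's inequality, $O(|b|^{-2\gamma'})$ pairs suffice.

*Upper bound.* Let $0<\gamma'<\gamma$. Apply Lemma 8 to $B$, with $I=2\kappa^2$, $\Lambda=L$ and $e^{-\Omega^2/(2L)}=|b|^{\gamma'}$. It gives $K$ with
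$$\|K\|+\|K'\|\le|b|^{1-\gamma'/\gamma+o(1)}\to0,\qquad\|B-S_LK\|\le|b|^{\gamma'}.$$
Lemma 9 realizes $(1-2\varepsilon)^2K+K_1$ by a perturbation of $g_0$, whose norm is below $\varepsilon$ for small $b$. As $p(1-p)\ge\varepsilon/2$, we obtain ${\rm gap}(b)\le C|b|^{\gamma'}$. ∎

### 4.6 Theorem 4

Standardize each recorded neuron as $x_i=\alpha_it+\beta_iy_i$, and put $L_i=1+\alpha_i^2$. Feedback changes the function $A$ of neuron $i$ by
$$B_i=\tfrac12E\Big[D(1-D')\big\{{\rm sgn}\big(x_i-x_i'+b(\psi_i-\psi_i')\big)-{\rm sgn}(x_i-x_i')\big\}\Big].$$
The integrand vanishes unless $|x_i-x_i'|\le2|b|$.

The sum $\mathbf Z+\mathbf Z'$ is independent of $(\mathbf Z-\mathbf Z',x_i-x_i')$, whose law does not depend on $s$. Hence $(\mathbf Z,\mathbf Z',x_i-x_i')$ has information $2J_Z<L_i$. Sufficiency, (5) and Lemma 9 give a function $\tilde g_i(t,y_i)$ that produces $B_i$. It has norm $O(|b|)$, is supported in $|y_i|\le1$, and has conditional mean zero given $t$.

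The vector $\mathbf y=(y_i)_{i\in R}$ is independent of $t$ and has a positive Gaussian density $\phi_R$. Indeed, a linear relation among the $y_i$ would express $t$ through the recorded neurons, which would then carry information $J$. Define
$$\tilde g(t,\mathbf y)=\frac1{\phi_R(\mathbf y)}\sum_{i\in R}\tilde g_i(t,y_i)\,\phi(y_i)\prod_{j\ne i}\varpi(y_j).$$
This function is supported in a fixed cube in $\mathbf y$, so $\|\tilde g\|=O(|b|)$. Also $E[\tilde g\mid t,y_i]=\tilde g_i$, because each term with index $j\ne i$ integrates to zero over $y_j$.

The circuit's own read-out takes values in $[\varepsilon,1-\varepsilon]$. Adding $\tilde g$ to it proves the theorem for small $b$. ∎

### 4.7 Theorem 5 and the Example

*Part (a).* Let $k(t)=E[yg\mid t]$, so that $\|k\|\le1$. Since ${\rm Cov}(t,D)=p'(s)$,
$$p(1-p)\Delta=\alpha p'+\beta S_1k+b\,p(1-p).\tag{15}$$
The first term is a multiple of $e^{-\kappa^2s^2/2}$, with $\kappa\le1$. By direct integration and Lemma 7, $T_\omega$ of the first two terms is $O(e^{-\omega^2/2})$.

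The calculation leading to (8) gives
$$p(1-p)=\varepsilon(1-\varepsilon)+(1-2\varepsilon)^2S_{2\kappa^2}\big[\Phi(-\sqrt2\kappa|\cdot|)\big].$$
As $T_\omega[1]=e^{-\omega^4/2}$, Lemma 7 shows that for large $\omega$,
$$T_\omega[p(1-p)]\asymp\omega^{-3}e^{-\omega^2/(4\kappa^2)}.\tag{16}$$
With a uniform error $\delta$ in $\Delta$, the ratio in (4) therefore differs from $b$ by at most
$$C\omega^3e^{\omega^2/(4\kappa^2)}\big(e^{-\omega^2/2}+\delta\big).$$
Both claims follow when $2\kappa^2>1$.

*Part (b).* If $\kappa^2\le1/2$, there are jointly Gaussian standard normal variables $\xi_1,\xi_2$, independent of $t$, with correlation $-\kappa^2/(1-\kappa^2)$. The two variables $\kappa t+\sqrt{1-\kappa^2}\,\xi_j$ are then independent. Thresholding them at zero, with independent lapses, gives two independent choices $D_1,D_2$ with psychometric function $p$. Put
$$\bar g(t)=P(D_1=1\mid t),\qquad n(t)=P(D_1=1,D_2=0\mid t).$$
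Then $S_1n=p(1-p)$ and $0\le n\le\min(\bar g,1-\bar g)$.

For $|b|\le\beta\sqrt{2/\pi}$, the function
$$\bar g(t)+\sqrt{\pi/2}\,(b/\beta)\,n(t)\,{\rm sgn}\,y$$
is therefore a read-out. By (15), without feedback it has the same $p$ and $\Delta$ as $\bar g$ has with feedback $b$. ∎

*The Example.* Let $\alpha=0$, $\kappa^2\le1/2$ and $0\le\mu\le1/4$. The function $\theta=2\mu n/[\bar g(1-\bar g)]$ takes values in $[0,1]$. Set
$$g=(1-\theta)\,\bar g+\theta\,\mathbf 1\{\Phi(y)>1-\bar g\}.$$
Then $E[g\mid t]=\bar g$ and
$$E[g(\Phi(y)-\tfrac12)\mid t]=\tfrac12\theta\bar g(1-\bar g)=\mu n.$$
By (6), ${\rm CP}\equiv\frac12+\mu$. Reflecting $y$ gives $\frac12-\mu$. If $\kappa^2>1/2$, then (3) and (16) exclude $A=\mu\,p(1-p)$ for every $\mu\ne0$. ∎

### 4.8 Theorem 6

Let $z$ be the normal score of the recorded response at stimulus $s$, that is, $\Phi^{-1}$ of its distribution function evaluated at the response. It is standard normal with or without feedback, and the scores determine the ranks. It therefore suffices to approximate $q(z,s)=P(D=1\mid z)$.

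Without feedback, $z=x-\alpha s$ and $q$ equals
$$q_0(z)=\varepsilon+(1-2\varepsilon)\Phi(\zeta),\qquad\zeta=\frac{\kappa s+\rho z}{\sqrt{1-\rho^2}}.$$

**Expansion in $b$.** Put $e(\tau)=\exp(-bz\tau-b^2\tau^2/2)$. The value of $x-\alpha s+bD$ with score $z$ is $z+b\theta$, where $\theta\in[0,1]$ solves
$$\int_0^\theta e(\tau)\,d\tau-\int_{\theta-1}^\theta q_0(z+b\tau)\,e(\tau)\,d\tau=0.\tag{17}$$
By Bayes' rule,
$$q=\frac{q_0(z+b(\theta-1))\,e(\theta-1)}{q_0(z+b(\theta-1))\,e(\theta-1)+[1-q_0(z+b\theta)]\,e(\theta)}.\tag{18}$$

The denominator is the $\theta$-derivative of the left side of (17). It equals 1 at $b=0$, and it is bounded below for $|b|,|bz|\le1$ because $\varepsilon>0$. In this range $q$ is a smooth function of $(b,bz,\zeta)$, with derivatives bounded uniformly in $\zeta$. For an integer $M>\Gamma'$, Taylor's theorem gives
$$q=\sum_{j<M}b^jq_j+O\big(|b|^M(1+|z|)^M\big).\tag{19}$$
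The estimate also holds for $|bz|>1$, since $q\le1$ and $|q_j|\le C(1+|z|)^j$.

Each $q_j$ is a polynomial in $z$, $q_0$ and the $z$-derivatives of $q_0$. Its total degree in $q_0$ and those derivatives is at most $j+1$. To see this, assign weight 1 to $\theta$, to $q_0$ and to each derivative, weight $-1$ to $b$, and weight 0 to $z$.

Every term in the expansion of (17) has weight at most 1, because $\int_{\theta-1}^\theta\tau^l d\tau$ has degree $l$ in $\theta$. At order zero the equation reads $\theta=q_0$. By induction, the series for $\theta$ has weight at most 1. In (18), the numerator then has weight at most 1. The denominator has weight at most 0 and constant term 1. The degree bound follows.

**Realizing the terms.** Substitute $z=x-\alpha s$ and hold $x$ fixed. The squared slope of $\zeta$ in $s$ is then $\beta^2\eta$. Take $\eta'>\eta$. As functions of $s$, $q_0$ and each of its $z$-derivatives have the form $S_{\beta^2\eta'}k$, with $k$ bounded uniformly in $x$. By sufficiency applied to $j+1$ independent observations, a product of at most $j+1$ such factors has the form $S_{(j+1)\beta^2\eta'}k$, again with $k$ uniformly bounded.

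Since $\Gamma'<\Gamma$, we can choose $\eta'$ so close to $\eta$ that
$$\mu_j:=j-\Gamma'\Big(1-\frac1{(j+1)\eta'}\Big)>0\qquad(1\le j<M).$$
Apply Lemma 8 to each product, with $\Lambda=\beta^2$ and $e^{-\Omega^2/(2\beta^2)}=|b|^{\Gamma'}$. After multiplication by $b^j$, the error is at most $|b|^{\Gamma'+\mu_j+o(1)}$. The function $K$ and any fixed number of its derivatives are at most $|b|^{\min(j,\mu_j)+o(1)}$.

Put $\bar t=t-\alpha y/\beta$. This variable is $\mathcal N(s,1/\beta^2)$ and independent of $x$, and $x-\alpha\bar t=y/\beta$. Conditioning a function of $(\bar t,x)$ on $x$ therefore applies $S_{\beta^2}$ in its first argument. Powers of $z$ are supplied by Gaussian integration by parts:
$$(x-\alpha s)\,S_{\beta^2}K=S_{\beta^2}\big[(x-\alpha\bar t)K+\alpha\beta^{-2}\partial_{\bar t}K\big].$$
Summing over the terms of (19) with $j\ge1$, we obtain a function $\tilde g$ and $\mu>0$ such that, uniformly in $s$,
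$$|\tilde g|\le C|b|^\mu(1+|y|)^M,\qquad\big|q-q_0-E[\tilde g\mid x]\big|\le C|b|^{\Gamma'}(1+|z|)^M.$$

Set $\tilde g$ to zero where $|y|>\log(1/|b|)$. The part removed, and hence its conditional expectation, has $L^2$ norm smaller than any power of $|b|$, uniformly in $s$. What remains is at most $\varepsilon/2$ in absolute value for small $b$. Adding it to the model's read-out gives a feedforward read-out with values in $[\varepsilon/2,1-\varepsilon/2]$.

The conditional choice probability of this read-out differs from $q$ by $O(|b|^{2\Gamma'})$ in mean square. The Kullback–Leibler divergence between the two laws of $(z,D)$ is therefore $O(|b|^{2\Gamma'})$ at every stimulus. Summing over trials and applying Pinsker's inequality gives the total variation bound.

Finally, write $\omega_0=1/\eta\ge1$ and $j+1=\omega_0+\tau$ with $\tau>0$. Then
$$\frac{j(j+1)\eta}{(j+1)\eta-1}=\tau+2\omega_0-1+\frac{\omega_0(\omega_0-1)}{\tau}\ge2\omega_0-1+2\sqrt{\omega_0(\omega_0-1)}\ge\frac4\eta-3.\qquad∎$$
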